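# Spotting trendsetters in large networks: How low must the temperature be?

Claude

*Autonomous unpublished manuscript*

*Abstract*—For a coordination game with noisy best response dynamics on a fixed network, Berry and Subramanian showed that the probability of a snapshot decays in the inverse temperature $\beta$ at a rate given by a shortest path problem. We determine the worst-case error of this approximation to the log-likelihood, over all $\beta$ and all connected networks with at most $n$ nodes, when the observation time and the pay-off parameter $h$ are fixed. Starting from the *status quo*, the error is $n\log n+O(n)$. Starting from an arbitrary state, it is $2^{\Theta(n)}$ for rational $h$. For irrational $h$ its upper growth exponent is one plus the irrationality exponent of $h$, and it is $n^{3+o(1)}$ for almost every $h$. For every rational $h$, the shortest path estimate of the first mover can differ from the maximum likelihood estimate until $\beta$ is exponential in $n$, and deciding whether a given node is a shortest path estimate is PSPACE-complete.

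## I. INTRODUCTION

The spread of a new technology is often recorded only after it is well under way, so its origin has to be reconstructed from a snapshot. For epidemics this is the rumor source problem [2]. For strategic agents, a standard model is a coordination game on a network in which agents revise their choices by noisy best responses [3], [4]. Berry and Subramanian [1] posed the first mover problem in this model. Their main theorem says that the negative log-likelihood of a snapshot, divided by the inverse temperature $\beta$, converges to the cost of a cheapest path in configuration space. They deduced that for large enough $\beta$ every maximum likelihood estimate of the first mover solves a shortest path problem, and they expected that problem to be intractable.

These statements concern one fixed network. They do not say how accurate the approximation is on $n$ nodes, or how large $\beta$ must be. In this paper we replace the limit by a bound that holds for all $\beta$, and we find the worst-case order of its remainder in $n$, for fixed observation time and pay-offs. The answer depends on the starting state and on how well the pay-off ratio is approximated by fractions. For rational pay-off ratios we also show that the required $\beta$ can be exponential in $n$, and that the shortest path estimate is PSPACE-complete.

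Markov chains with exponentially small rates have a well-developed theory. It covers exit paths [5], [6], prefactors of metastable transition times [7], and limiting laws on long time scales [8]–[10]. These results hold the state space fixed as the noise vanishes. Our concern is the dependence on the size of the network, whose order, to our knowledge, has not been determined before.

The closest work on the combinatorial side is by Askalidis, Berry and Subramanian [11]. They consider deterministic threshold dynamics in which no agent is ever indifferent, and prove that explaining a snapshot by one seed is NP-hard. Their Clearing Lemma shows that no node other than the seed needs to reverse its decision, so their problem is also in NP. We extend the deletion argument behind that lemma to paths of positive cost from the *status quo*. We also show that, with a seed and indifferent agents, exponentially many reversals may be needed. PSPACE-completeness is known for convergence of synchronous majority dynamics on directed networks [12], whereas our networks are undirected and the updates are asynchronous. Our lower bounds build on combinatorial reconfiguration, where PSPACE-completeness and exponentially long solutions are well known [13]–[15]. The new step is to make such solutions the cheapest histories of a coordination game.

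## II. COORDINATION GAMES & DIFFUSION

We use the model of [1]. A network is a connected simple graph $\mathcal G=(V,E)$ with $n\ge2$ nodes, and $d_v$ is the degree of node $v$. Each node plays the *status quo* $A$ or the new action $B$. An edge pays each endpoint $v_A$ if both play $A$, $v_B$ if both play $B$, and zero otherwise, where $v_B>v_A>0$. Let $h=(v_B-v_A)/(v_B+v_A)\in(0,1)$. By rescaling $\beta$ we may assume $v_A+v_B=1$, and we put
$$q=v_A=\frac{1-h}{2}\in\Big(0,\frac12\Big).$$

A node playing $B$ is *on*, and a state is the set of nodes that are on. Thus the *status quo* is $\mathbf A=\emptyset$, and $e_i=\{i\}$. The energy of a state is
$$H(x)=q\sum_{v\in x}d_v-e(x),$$
where $e(x)$ counts the edges inside $x$. Up to scaling and an additive constant, this is the Ising energy used in [1]. If $k$ neighbors of $v$ are on, turning $v$ on changes $H$ by $qd_v-k$, and turning it off changes $H$ by $k-qd_v$. Either operation is called a *flip*.

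Each node revises at rate one according to the logistic rule. Equivalently, a flip that changes the energy by $\Delta H$ occurs at rate $1/(1+e^{\beta\Delta H})$. We write $P_x^{t,\beta}(y)$ for the probability of being in $y$ at time $t$ after starting in $x$.

The *cost* of a flip is $(\Delta H)^+$. A flip of cost zero is *free*, which means that it is a best response, possibly a tied one. A path $w:x\to y$ is a sequence of $|w|$ flips leading from $x$ to $y$, and $W(w)$ is its total cost. Let
$$W^*(x,y)=\min_{w:x\to y}W(w),\qquad L(x,y)=\min\{|w|: w:x\to y,\ W(w)=W^*(x,y)\}.$$
Paths of cost $W^*(x,y)$ are *optimal*. Note that $W(w)\ge H(y)-H(x)$. If $q$ is rational with denominator $r$, all costs are multiples of $1/r$.

Throughout, $t>0$ and $h$ are fixed, and constants may depend on them.

## III. INFERRING HISTORY OF DIFFUSION

Define the remainder $R$ by
$$-\log P_x^{t,\beta}(y)=\beta\,W^*(x,y)+R^{t,\beta}(x,y).$$
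Theorem 1 of [1] states that $R=o(\beta)$ on each fixed network. Let $\mathcal R_n$ be the supremum of $|R^{t,\beta}(x,y)|$ over all networks with at most $n$ nodes, all states $x,y$ and all $\beta\ge0$. Let $\mathcal R_n^{\mathbf A}$ be the same supremum with $x=\mathbf A$.

Write $\|\cdot\|$ for the distance to the nearest integer. The *irrationality exponent* $\mu\in[2,\infty]$ of an irrational $h$ is the supremum of the $\lambda$ such that $\|hd\|\le d^{1-\lambda}$ for infinitely many positive integers $d$. It is the same for $h$ and $q$. It equals $2$ for almost every $h$ and, by Roth's theorem, for every algebraic irrational $h$ [16]. Our main result is the following.

*Theorem 1:* Fix $t>0$ and $h\in(0,1)$.

(i) For every $h$, $\ \mathcal R_n^{\mathbf A}=n\log n+O(n)$.

(ii) If $h$ is rational, then $\mathcal R_n=2^{\Theta(n)}$. The lower bound holds even if $x$ is restricted to the states $e_i$.

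(iii) If $h$ is irrational with irrationality exponent $\mu$, then
$$\limsup_{n\to\infty}\frac{\log\mathcal R_n}{\log n}=1+\mu .$$
If $\mu=2$, then $\mathcal R_n=n^{3+o(1)}$.

See Appendix I. Each lower bound is proved for $\liminf_{\beta\to\infty}R$, so these errors persist at arbitrarily low temperature.

For a snapshot $z$, the maximum likelihood and shortest path estimates of the first mover are the sets
$$ML^{t,\beta}(z)=\arg\max_{i\in V}P_{e_i}^{t,\beta}(z),\qquad SP(z)=\arg\min_{i\in V}W^*(e_i,z).$$
Corollary 1 of [1] gives $ML^{t,\beta}(z)\subseteq SP(z)$ for all sufficiently large $\beta$. Let $\beta_n^*$ be the infimum of the $\beta_0\ge0$ such that this inclusion holds for all $\beta>\beta_0$, all networks with at most $n$ nodes and all $z$.

*Corollary 1:* Fix $t>0$ and $h\in(0,1)$.

(i) If $h$ is rational, then $\beta_n^*=2^{\Theta(n)}$. Moreover, there are $c,C>0$ such that, for every large $n$, some network with at most $n$ nodes has a snapshot $z$ and distinct nodes $i,j$ with
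$$SP(z)=\{i\},\qquad ML^{t,\beta}(z)=\{j\}\quad\text{for all }\ Cn\log n\le\beta\le2^{cn}.$$

(ii) If $h$ is rational and only regular networks are considered, then $\beta_n^*=O(n\log n)$.

(iii) If $h$ is irrational and $\mu<\infty$, then $\beta_n^*\le n^{\mu^2+2\mu-1+o(1)}$.

See Appendix II. The next two subsections give the tools behind these results.

### A. Approximation by path lengths

The first step reduces the remainder to the length $L(x,y)$. It is a quantitative form of the bounds in [1, Appendix II], where the number of steps of an optimal path appears but is not estimated.

*Proposition 1:* For every network, all states $x,y$ and all $\beta\ge0$,
$$e^{-nt}\sum_{w:x\to y}\frac{(t/2)^{|w|}}{|w|!}e^{-\beta W(w)}\le P_x^{t,\beta}(y)\le\sum_{w:x\to y}\frac{t^{|w|}}{|w|!}e^{-\beta W(w)}.\tag{1}$$
If every path from $x$ to $y$ with fewer than $\ell$ flips costs at least $W'$, then
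$$P_x^{t,\beta}(y)\le e^{nt}\Big(e^{-\beta W'}+\frac{(nt)^\ell}{\ell!}e^{-\beta W^*(x,y)}\Big).\tag{2}$$
With $L=L(x,y)$ we have
$$-nt\le R^{t,\beta}(x,y)\le nt+\log L!+L\log(2/t),\tag{3}$$
$$\liminf_{\beta\to\infty}R^{t,\beta}(x,y)\ge\log L!-L\log(nt)-nt.\tag{4}$$

See Appendix III. It remains to find how long the shortest optimal path can be.

The reason it can be long is as follows. For every path $w:x\to y$,
$$\sum_{\text{flips of }w}|\Delta H|=2W(w)+H(x)-H(y).\tag{5}$$
Optimal paths therefore minimize the total variation of the energy. In particular, a path between two states of high energy pays for every dip. We construct networks with a high plateau whose states encode the maximum independent sets of another graph. A cheap path must stay near the plateau, even if this takes very many steps.

### B. Monotone histories

From the *status quo*, reversals never help. For a state $z$, let
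$$F(z)=\min\sum_{l=1}^{|z|}\big(qd_{u_l}-k_l\big)^+,$$
where the minimum is over orderings $u_1,\dots,u_{|z|}$ of $z$, and $k_l$ counts the neighbors of $u_l$ that precede it. For $z=V$, this is the objective of seeding with partial incentives [17], with thresholds $qd_v$.

*Proposition 2:* For every network, every $h$ and every $z$, we have $W^*(\mathbf A,z)=F(z)$ and $L(\mathbf A,z)=|z|$. For every node $i$,
$$F(z)-qd_i\le W^*(e_i,z)\le F(z).\tag{6}$$
If $z\ne\emptyset$, then some $i\in z$ attains the lower bound in (6) by a path of $|z|-1$ flips.

See Appendix III. The proof adapts the deletion argument of [11, Lemma 5]. Monotone paths also appear in [4], for the energy barrier between the two consensus states.

### C. Complexity of the estimate

The construction for rational $h$ also confirms the intractability expected in [1].

*Theorem 2:* Fix a rational $h\in(0,1)$.

(i) Given a network, a snapshot $z$ and a node $i$, deciding whether $i\in SP(z)$ is PSPACE-complete. It remains hard when $SP(z)$ is a single node.

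(ii) For every fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish $W^*(e_i,z)=0$ from $W^*(e_i,z)\ge n^{1-\varepsilon}$.

(iii) For fixed $t>0$, finding a node of $ML^{t,\beta}(z)$ is PSPACE-hard when $\beta$ is part of the input and is written in binary.

See Appendix IV. The gap in (ii) cannot be widened to $n$ unless NP = PSPACE. Indeed, by (6), $W^*(e_i,z)=0$ implies $F(z)<n$, while $W^*(e_i,z)\ge n$ implies $F(z)\ge n$. An ordering of $z$ is a certificate for $F(z)<n$.

### D. Examples

First take a cycle on $n\ge3$ nodes, with $x=\mathbf A$ and $y=V$. The first flip costs $2q$. A node can then be turned on for free exactly when it has an on neighbor, and turned off for free exactly when it has none. Hence $W^*=2q$, and the optimal paths are those that grow a single arc. There are at most $n2^n$ of them, each with $n$ flips. Dominated convergence in (1) gives $\limsup_{\beta\to\infty} e^{\beta W^*}P_x^{t,\beta}(y)\le n2^nt^n/n!$, so
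$$\liminf_{\beta\to\infty}R^{t,\beta}(\mathbf A,V)\ge n\log n-O(n).\tag{7}$$

Next take $h=1/2$, so that $q=1/4$, and a network containing a path of nodes of degree $4$. If one node of this path is the only adopter, then turning on the next node and turning off the previous one both leave $H$ unchanged. The adopter can thus slide along the path for free. Our lower bounds use many such sliding adopters, arranged so that they block one another.

## IV. CONCLUSIONS

For fixed observation time and pay-offs, we found the worst-case order of the error in the shortest path approximation to the log-likelihood. It is nearly linear from the *status quo*. From general states it is polynomially bounded exactly when $h$ is irrational with finite irrationality exponent. For rational $h$, the first mover estimate can require exponentially large $\beta$ and is PSPACE-complete.

Several questions remain. We have not identified the base of the exponential in Theorem 1(ii), and we do not claim that the exponent in Corollary 1(iii) is optimal. The lower bound in Theorem 1(iii) uses starting states with many adopters. Finally, our hard instances have first movers of linear degree, and it would be useful to know whether Theorem 2 holds on networks of bounded degree.

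## APPENDIX I
## PROOF OF THEOREM 1

We use Propositions 1 and 2, whose proofs in Appendix III do not depend on this appendix.

### A. Upper bounds

Proposition 2 gives $L(\mathbf A,y)\le n$, so (3) gives $\mathcal R_n^{\mathbf A}\le n\log n+O(n)$. Together with (7), this proves part (i).

A shortest optimal path repeats no state. Hence $L<2^n$ and $\mathcal R_n=O(n2^n)$ for every $h$.

Now let $h$ be irrational, and put $\delta_n=\min_{1\le d\le n}\|qd\|$. Every flip of a node $v$ has $\delta_n\le|\Delta H|\le d_v$. Flipping each node of $x\triangle y$ once gives a path of total variation at most $n^2$. By (5), an optimal path has no larger variation, so $L(x,y)\le n^2/\delta_n$. If $\mu<\infty$, then $\delta_n\ge n^{1-\mu-o(1)}$. Using (3), we obtain
$$L(x,y)\le n^{1+\mu+o(1)},\qquad \mathcal R_n\le n^{1+\mu+o(1)}.\tag{8}$$

### B. Plateaus

A *puzzle* is a graph $K$ whose vertices are partitioned into $N$ cliques, called *cells*. A *solution* is an independent set with one vertex in each cell. A *move* passes from one solution to another by changing the vertex in one cell. Let $\operatorname{dist}(a,b)\le\infty$ be the least number of moves between solutions $a$ and $b$.

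For a set $Y$ of vertices, define $D(Y)=N-|Y|+e(Y)$. Then
$$D(Y)=\sum_{\text{cells }C}\frac{(|Y\cap C|-1)(|Y\cap C|-2)}2+\#\{\text{edges in }Y\text{ joining different cells}\}.\tag{9}$$
All terms are nonnegative integers. Thus $D(Y)=0$ exactly when $Y$ has one or two vertices in each cell and contains no edge between cells. A *plateau walk* is a sequence of sets with $D=0$ in which consecutive sets differ in at most one vertex. Its *length* is the number of changes.

*Lemma 1:* Let $a,b$ be solutions. If $\operatorname{dist}(a,b)<\infty$, there is a plateau walk from $a$ to $b$ of length $2\operatorname{dist}(a,b)$. Conversely, every plateau walk from a superset of $a$ to $b$ has length at least $\operatorname{dist}(a,b)$.

*Proof:* Perform each move by adding the new vertex and then removing the old one. For the converse, maintain a solution contained in the current set, beginning with $a$. Whenever the walk removes one of its vertices, replace that vertex by the other vertex of the same cell in the current set. This is a move, and the final solution is $b$. ∎

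The next puzzle encodes the classical Chinese rings [18, §7.2.1.1].

*Lemma 2:* For every $m\ge1$ there is a puzzle $K^{(m)}$ with $8m$ vertices, cells of size at most $3$ and maximum degree at most $7$, which has solutions $a,b$ satisfying
$$2^m-1\le\operatorname{dist}(a,b)\le3m2^m.$$

*Proof:* For $l=1,\dots,m$, take three variables $\sigma_l\in\{0,1\}$ and $g_l,f_l\in\{0,1,*\}$. The values of each variable form a cell. Join two values of different variables if together they violate one of the conditions
$$g_l\in\{\sigma_l,*\},\qquad f_l\in\{\sigma_l,*\},$$
$$f_l\ne*\ \Rightarrow\ f_{l-1}=0,\qquad g_l=*\ \Rightarrow\ f_{l-1}=1\qquad(l\ge2).$$
Each vertex has at most five neighbors outside its cell. Call a solution *resting* if $g_l=\sigma_l$ and $f_l=*$ for all $l$. Let $a$ and $b$ be the resting solutions with $\sigma=0^m$ and $\sigma=0^{m-1}1$.

A move that changes $\sigma_l$ requires $g_l=*$. For $l\ge2$ this forces $f_{l-1}=1$ and $f_{l-2}=\dots=f_1=0$. Hence $\sigma_l$ can change only if
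$$l=1\quad\text{or}\quad(\sigma_1,\dots,\sigma_{l-1})=(0,\dots,0,1).\tag{10}$$
Conversely, suppose (10) holds in a resting solution. Set $f_1,\dots,f_{l-1}$ to the values of the corresponding $\sigma$'s, in that order. Then set $g_l=*$, change $\sigma_l$, set $g_l=\sigma_l$, and reset $f_{l-1},\dots,f_1$ to $*$. These $2l+1\le3m$ moves end in a resting solution.

Let $T_m$ be the least number of changes obeying (10) that lead from $0^m$ to $0^{m-1}1$. The first $m-1$ bits must reach $0^{m-2}1$ before the first change of $\sigma_m$, and must return from there after the last. Since the rule is reversible, $T_m=2T_{m-1}+1$. As $T_1=1$, we have $T_m=2^m-1$, and both bounds follow. ∎

### C. Rational pay-offs

Let $q$ have denominator $r$. Take a puzzle $K$ of maximum degree at most $\Delta$, with solutions $a,b$. Let $d$ be the least multiple of $r$ with $qd\ge2$ and $(1-q)d\ge\Delta$, and let $\kappa\ge2d$ be an integer.

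The network has two *hubs* $i,j$, and each hub has a *wing* built from $\kappa$ disjoint copies of $K$. Vertices of these copies are called *core nodes*. The remaining nodes and edges are as follows.

1. In each copy, a set $a'$ of core nodes is joined to the hub. In the wing of $i$, take $a'=a$. In the wing of $j$, take $a'=b$, except that in one copy one vertex of $b$ is omitted.
2. Each core node $v$ has $qd-1$ *relays*. A relay is a node of degree two, adjacent to $v$ and to the hub.
3. Each core node receives pendant leaves until its degree is $d$. This is possible because $(1-q)d\ge\Delta$.
4. Let $n_0$ be the total number of core nodes, relays and leaves. Add a clique $Z$ of size $\lceil3n_0/q\rceil$, and join each of its nodes to both hubs.

From now on, a copy includes its relays and leaves, and a wing does not include its hub. The network is connected. For fixed $q$ and $\Delta$, it has $n=\Theta(\kappa|V(K)|)$ nodes.

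Let $z$ consist of all relays and all copies of $b$, and let $z'$ be the part of $z$ in the wing of $i$. The part of $z$ in either wing has energy
$$\Lambda=\kappa\big(2q(qd-1)|V(K)|+N\big).$$
Note that $H(z)=2\Lambda\le n_0$ and $\Lambda\ge\kappa\ge2d$.

Consider a path starting with a single adopter. Call it *tame* if it never turns on a node of $Z\cup\{i,j\}$. At the first such flip, the node has degree at least $|Z|$ and at most $n_0+1$ on neighbors. A path that is not tame therefore costs at least $3n_0-n_0-1\ge2\Lambda$. Also, while $Z$ is off, a hub can always be turned off for free, because $n_0\le q|Z|$.

While a hub stays off, its wing interacts with nothing else. Taking that wing from the empty state to its part of $z$ then costs at least $\Lambda$. The cost is exactly $\Lambda$ if we turn on the relays and then the copies of $b$. We call this *filling* the wing.

*Lemma 3:* Consider a tame path that starts with only one hub on and ends with that hub off. Suppose that, in one copy in this hub's wing, all flips are free and the final state agrees with $z$. Then $|a'|=N$ for this copy, and after the hub is turned off the core nodes of the copy follow a plateau walk from a superset of $a'$ to $b$.

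*Proof:* Let $Y$ be the set of core nodes of the copy that are on. Let $\rho_v$ count the relays and leaves of $v$ that are on, and put
$$\Phi=\sum_{v\in Y}(qd-\rho_v)-e(Y).$$
Initially $\Phi=0$, and at the end $\Phi=N$.

Since $0<q<2q<1$, a relay or leaf turns on for free only if it has an on neighbor, and turns off for free only if it has none. Its flip therefore leaves $\Phi$ unchanged, unless it turns on while its core node is on. In that case $\Phi$ decreases by one.

The hub is turned off exactly once, say at step $\tau$, and this does not change $\Phi$. Before $\tau$, a core flip changes $H$ and $\Phi-|Y\cap a'|$ by the same amount. After $\tau$, it changes $H$ and $\Phi$ by the same amount. Since the flips are free, $\Phi-|Y\cap a'|$ is nonincreasing before $\tau$, and $\Phi$ is nonincreasing afterwards. Hence
$$N\le\Phi_\tau\le|Y_\tau\cap a'|\le|a'|\le N,$$
and equality holds throughout.

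Thus $Y_\tau\supseteq a'$, we have $\Phi=N$ from $\tau$ onwards, and no relay or leaf ever turns on while its core node is on. It follows that no leaf ever turns on, and that no relay turns on after $\tau$. All relays are on at the end, so all are on from $\tau$ onwards. During that time $\rho_v=qd-1$ for every $v$, and so $N=\Phi=N-D(Y)$. ∎

*Lemma 4:* The network has the following properties.

(a) $\Lambda<W^*(e_j,z)\le\Lambda+1$, and some path from $e_j$ to $z$ has cost $\Lambda+1$ and at most $n$ flips.

(b) $W^*(e_u,z)\ge\Lambda+2$ for every $u\notin\{i,j\}$.

(c) If $\operatorname{dist}(a,b)<\infty$, then $W^*(e_i,z)=\Lambda$ and $W^*(e_i,z')=0$.

(d) Every path from $e_i$ to $z$ of cost less than $\Lambda+2$ has at least $\operatorname{dist}(a,b)$ flips.

(e) If $\operatorname{dist}(a,b)=\infty$, then $W^*(e_i,z)\ge\Lambda+2$ and $W^*(e_i,z')\ge\kappa/r$.

*Proof:* (a) Turn on the relays of $j$ and then the copies of $b$ in its wing. These flips are free, except for the omitted vertex, which costs one. Turn off $j$ and fill the other wing. For the lower bound it suffices to consider tame paths. Such a path pays at least $\Lambda$ in the wing of $i$. By Lemma 3, it also pays a positive amount in the copy with $|a'|=N-1$.

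(b) If $u$ lies in a wing, then $W^*(e_u,z)\ge H(z)-H(e_u)\ge2\Lambda-qd\ge\Lambda+2$. If $u\in Z$, a tame path keeps both hubs off and so costs at least $2\Lambda$. The same bound holds for paths that are not tame.

(c) Turn on the relays of $i$ and then the copies of $a$ in its wing, and turn off $i$. In each copy, follow the plateau walk of Lemma 1. All these flips are free, and they lead to $z'$. Filling the other wing gives a path to $z$ of cost $\Lambda$. Every tame path to $z$ pays at least $\Lambda$ in that wing, and all other paths cost at least $2\Lambda$.

(d) Such a path is tame and pays at least $\Lambda$ in the wing of $j$. Each copy with a positive cost contributes at least $1/r$. Since $\kappa\ge2r$, all flips are free in some copy in the wing of $i$. Now apply Lemmas 3 and 1.

(e) The first claim follows from (d). By Lemmas 3 and 1, a tame path to $z'$ pays at least $1/r$ in each of the $\kappa$ copies in the wing of $i$. Any other path costs at least $2\Lambda\ge\kappa/r$. ∎

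Take $K=K^{(m)}$, $\Delta=7$ and $\kappa=2d$. The network has $\Theta(m)$ nodes, and Lemma 4(c),(d) gives $L(e_i,z)\ge2^m-1$. Given a large $n$, choose the largest $m$ for which the network has at most $n$ nodes. Then (4) gives $\liminf_{\beta\to\infty}R^{t,\beta}(e_i,z)\ge2^{\Omega(n)}$. This proves part (ii).

### D. Irrational pay-offs

There are now no exact ties, so each step along a plateau may have a small cost. We replace each vertex of the puzzle by many twins, which makes leaving the plateau expensive.

*Lemma 5:* Fix $q$ and $\lambda\ge2$. There is a constant $C$ such that, for every sufficiently large $d$ with $\|qd\|\le d^{1-\lambda}$, some network with at most $Cd$ nodes has states $x,y$ with
$$L(x,y)\ge\frac{d^{1+\lambda}}{C\log^3d}.$$

*Proof:* Write $qd=p+\epsilon$, where $p$ is an integer and $|\epsilon|\le d^{1-\lambda}$. Put $\eta=10^{-5}q^2$, and let $m$ be the largest integer with $m^22^m\le\eta d^\lambda$. Then $m=\Theta(\log d)$. Set
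$$M=3\Big\lfloor\frac{qd}{48m}\Big\rfloor,\qquad\nu=8mM\le\frac{qd}2,\qquad s=\Big\lceil\frac{8d}q\Big\rceil.$$
For large $d$ we have $d/m\le17M/q$.

*The network.* Replace each vertex $v$ of $K=K^{(m)}$ by an independent set $T_v$ of $M$ twins, and each edge by a complete bipartite graph. There are $\nu$ twins in all. Add two cliques $Z_B,Z_A$ of size $s$. Join each twin in $T_v$ to the first $p-M$ nodes of $Z_B$, and to the first $d-(p-M)-M\deg_K(v)$ nodes of $Z_A$. Both numbers lie between $1$ and $d$ when $d$ is large. The network is connected and has $O(d)$ nodes. Every twin has degree $d$, and clique nodes have degrees between $s-1$ and $s-1+\nu\le2s$.

A clique node is *in place* if it is on and belongs to $Z_B$, or off and belongs to $Z_A$. If all clique nodes are in place and $X$ is the set of on twins, then
$$H=\text{const}+M|X|-e(X)+\epsilon|X|.\tag{11}$$
Let $x$ and $y$ have all clique nodes in place, with $X=\bigcup_{v\in a}T_v$ and $X=\bigcup_{v\in b}T_v$ respectively, where $a,b$ come from Lemma 2. Write $W^*=W^*(x,y)$.

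*A cheap path.* Lemmas 1 and 2 give a plateau walk from $a$ to $b$ of length at most $6m2^m$. At each step, the vertex that changes has exactly one neighbor in the current set. Perform the step by flipping its $M$ twins. Each of them has exactly $p$ on neighbors, so each flip costs at most $|\epsilon|$. Therefore
$$W^*\le6m2^mMd^{1-\lambda}\le\frac{6\eta Md}m\le\frac{qM^2}{200}.\tag{12}$$

*Optimal paths stay near the plateau.* Fix an optimal path. Suppose fewer than $d$ clique nodes are out of place. Turning on a node of $Z_A$ then costs at least $q(s-1)-d-\nu$. Turning off a node of $Z_B$ costs at least
$$(s-1-d)-q(s-1+\nu)\ge q(s-1)-d-\nu .$$
This common lower bound is at least $qs/2$. Since $W^*\le d^2<d\cdot qs/2$, the path makes fewer than $d$ such displacements, and hence at most $2W^*/(qs)$ of them.

Let $u$ be a state on the path, and let $X$ be its set of on twins. The rest of the path shows that $H(y)-H(u)\le W^*$. Putting all clique nodes of $u$ back in place changes its energy by at most $2s\cdot2W^*/(qs)=4W^*/q$. By (11) and (12), and since $|\epsilon|\nu\le1$,
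$$M^2N-\big(M|X|-e(X)\big)\le\frac{5W^*}q+1<\frac{M^2}{27}\tag{13}$$
for large $d$. Let $Y$ be a random subset of $V(K)$ that contains each $v$ independently with probability $|X\cap T_v|/M$. The left side of (13) equals $M^2\,\mathbb E D(Y)$. Thus $\mathbb E D(Y)<1/27$.

*Rounding.* For each integer $\theta$ with $M/3<\theta\le2M/3$, let
$$Y^\theta=\{v:|X\cap T_v|\ge\theta\}.$$
At each vertex, $Y$ agrees with $Y^\theta$ with probability at least $1/3$. Each term of (9), with edges counted separately, depends on at most three vertices. Hence $D(Y^\theta)\ge1$ would imply $\mathbb ED(Y)\ge1/27$. We conclude that $D(Y^\theta)=0$.

As $u$ runs along the path, each $Y^\theta$ therefore follows a plateau walk from $a$ to $b$. By Lemmas 1 and 2 it changes at least $2^m-1$ times. There are $M/3$ values of $\theta$, and one flip changes $Y^\theta$ for at most one of them. The path thus has at least $(M/3)(2^m-1)$ flips. Since $M=\Theta(d/\log d)$ and $2^m=\Theta(d^\lambda/\log^2d)$, the lemma follows. ∎

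For these networks $L/n\to\infty$, so (4) gives $\liminf_{\beta\to\infty}R^{t,\beta}(x,y)\ge L(x,y)$ once $d$ is large. The hypothesis of Lemma 5 holds for infinitely many $d$ when $2\le\lambda<\mu$. By Dirichlet's theorem, it also does so when $\lambda=2$. Hence $\limsup\log\mathcal R_n/\log n\ge1+\mu$, which matches (8) when $\mu$ is finite.

Finally, let $\mu=2$, and take the constant $C$ of Lemma 5 for $\lambda=2$. For each large $n$, Dirichlet's theorem gives $d\le n'=\lfloor n/C\rfloor$ with $\|qd\|\le1/n'\le1/d$. Since $\mu=2$, this forces $d\ge n^{1-o(1)}$. Lemma 5 then gives $\mathcal R_n\ge n^{3-o(1)}$, which completes part (iii). ∎

## APPENDIX II
## PROOF OF COROLLARY 1

Suppose distinct values among the $W^*(e_u,z)$, $u\in V$, differ by at least $\gamma$. Then $\beta\gamma>2\mathcal R_n$ implies $ML^{t,\beta}(z)\subseteq SP(z)$.

(i) If $q$ has denominator $r$, we may take $\gamma=1/r$. This gives $\beta_n^*=O(n2^n)$.

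For the lower bound, use the network of Appendix I-C with $K=K^{(m)}$ and $\kappa=2d$, where $m=\Theta(n)$ is the largest value giving at most $n$ nodes. Lemma 4 shows that $SP(z)=\{i\}$. Put $\ell=2^m-1$. For large $n$ we have $(nt)^\ell/\ell!\le e^{-\ell}$. By (2) and Lemma 4(c),(d), for $\beta\le\ell/2$,
$$P_{e_i}^{t,\beta}(z)\le e^{nt}\big(e^{-\beta(\Lambda+2)}+e^{-\ell}e^{-\beta\Lambda}\big)\le2e^{nt-\beta(\Lambda+2)}.$$
By (3) and Lemma 4(b), the final bound also holds for every starting node other than $i$ and $j$. On the other hand, (1) and Lemma 4(a) give
$$P_{e_j}^{t,\beta}(z)\ge e^{-\beta(\Lambda+1)-O(n\log n)}.$$
For a suitable $C$, node $j$ is therefore the unique maximum likelihood estimate whenever $Cn\log n\le\beta\le\ell/2$.

(ii) If $z=\emptyset$, then $SP(z)=V$ and there is nothing to prove. Otherwise, on a $d$-regular network, Proposition 2 shows that $W_0=\min_uW^*(e_u,z)$ equals $F(z)-qd$ and is attained by a path with fewer than $n$ flips. By (1), the starting node of that path has likelihood at least $e^{-\beta W_0-O(n\log n)}$. By (3), every node outside $SP(z)$ has likelihood at most $e^{nt-\beta(W_0+1/r)}$. The claim follows.

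(iii) A path with $k$ flips has cost $k_1q+k_2$ for some integers $k_1,k_2$ with $|k_1|\le kn$. By (8), the difference of two optimal costs has this form with $|k_1|\le n^{2+\mu+o(1)}$. A nonzero difference is at least $1$ in absolute value if $k_1=0$, and at least $\|k_1q\|$ otherwise. We may therefore take $\gamma=n^{-(2+\mu)(\mu-1)-o(1)}$. Using (8) again, $2\mathcal R_n/\gamma\le n^{\mu^2+2\mu-1+o(1)}$. ∎

## APPENDIX III
## PROOFS OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1:* Fix a path $w$ with $k$ flips. The probability that the process makes exactly these flips by time $t$ is the product of their rates, multiplied by an integral over the flip times $0<s_1<\dots<s_k<t$. That region has volume $t^k/k!$. The total flip rate in any state is at most $n$, so the integrand lies between $e^{-nt}$ and $1$. Each rate satisfies
$$\tfrac12e^{-\beta(\Delta H)^+}\le\frac1{1+e^{\beta\Delta H}}\le e^{-\beta(\Delta H)^+}.$$
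Summing over paths gives (1).

There are $n^k$ paths with $k$ flips starting at $x$. Split the upper bound in (1) at $k=\ell$, and use $\sum_{k\ge\ell}(nt)^k/k!\le e^{nt}(nt)^\ell/\ell!$. This gives (2).

Bounding every cost below by $W^*$ gives $P_x^{t,\beta}(y)\le e^{nt-\beta W^*}$, which is the left side of (3). Keeping one shortest optimal path in the lower bound of (1) gives the right side.

Finally, there are finitely many paths from $x$ to $y$ with fewer than $L$ flips, and none is optimal. So (2) applies with $\ell=L$ and some $W'>W^*$. Letting $\beta\to\infty$ gives (4). ∎

*Proof of Proposition 2:* Take an optimal path from $\mathbf A$ to $z$ with the fewest flips. Suppose it turns some node off, and let $u$ be the first node to be turned off. Let $k_1$ and $k_2$ be the numbers of on neighbors of $u$ when it is first turned on and first turned off. These two flips cost
$$(qd_u-k_1)^++(k_2-qd_u)^+\ge k_2-k_1.$$
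Delete both. Every flip between them turns a node on, and exactly $k_2-k_1$ of those nodes are neighbors of $u$. Each of these flips now costs at most one more, and all other costs are unchanged. The new path is shorter and no more expensive, which is a contradiction. So the path only turns nodes on, and the first two claims follow.

The flip from $\mathbf A$ to $e_i$ costs $qd_i$, and the reverse flip is free. The triangle inequality for $W^*$ then gives (6). The first node of an optimal ordering of $z$ attains the lower bound, by turning on the remaining nodes in that order. ∎

## APPENDIX IV
## PROOF OF THEOREM 2

Let $q$ have denominator $r$. Every value of $W^*$ is a multiple of $1/r$ and is at most $n^2$. To verify that $W^*(x,y)\le c$, guess a path one flip at a time, storing only the current state and the accumulated cost. By Savitch's theorem [19], $W^*$ and hence $SP(z)$ can be computed in polynomial space.

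For hardness we use the following result of Wrochna [15, Theorem 3]. There are a fixed finite alphabet $\Sigma$ and a fixed relation on $\Sigma$ with this property. Call a word *valid* if every two consecutive letters are related. Then it is PSPACE-complete to decide whether one given valid word can be transformed into another of the same length by changing one letter at a time, with all intermediate words valid.

As in [15, Proposition 5], form a puzzle $K$ with one cell $\Sigma$ for each position of the word. Join two letters in consecutive cells if they are not related. Solutions are valid words, moves are changes of one letter, and the maximum degree is at most $\Delta=3|\Sigma|$. Let $a,b$ be the two given words, and build the network of Appendix I-C.

(i) Take $\kappa=2d$. By Lemma 4, $SP(z)=\{i\}$ if $\operatorname{dist}(a,b)<\infty$, and $SP(z)=\{j\}$ otherwise.

(ii) Take $\kappa=\max\{2d,|V(K)|^{\lceil2/\varepsilon\rceil}\}$. The network has polynomial size, and $n=O(\kappa^{1+\varepsilon/2})$. Hence $\kappa/r\ge n^{1-\varepsilon}$ for all sufficiently large instances. Apply Lemma 4(c),(e) with the snapshot $z'$.

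(iii) Use the instance of part (i). By Corollary 1(i), there is an integer constant $C$ such that $\beta=2^{Cn}$ exceeds $\beta_n^*$. This value has $O(n)$ binary digits. The set $ML^{t,\beta}(z)$ is nonempty and is contained in the singleton $SP(z)$, so it determines whether $\operatorname{dist}(a,b)$ is finite. ∎
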